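# Correcting Noisy Labels Beyond the Low-Rank Truncation Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bhadra and Hein correct noisy labels by maximizing a kernel quadratic form over sign vectors with a prescribed number of flips in each class. Their rank-$r$ Spannogram algorithm loses at most $n(\lambda_{r+1}-\lambda_n)$, where the $\lambda_j$ are the eigenvalues of the kernel matrix. For the Gaussian kernel in any fixed dimension we reduce this error by an arbitrary factor, uniformly over data, bandwidths and noise rates, in time $n^{r+O(1)}$. The same method gives a $(1-\epsilon)$-approximation scheme without any spectral assumption. For arbitrary positive semi-definite kernels we multiply the error by $1-2/\pi+\epsilon$. Unless NP = RP this constant is optimal, already for the Gaussian kernel in unbounded dimension.

*Keywords:* Label Correction, Gaussian Kernel, Spannogram, Approximation Scheme, Hardness of Approximation

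## 1. Introduction

A wrong label tends to disagree with the labels of nearby points. Bhadra and Hein [1] turn this observation into an optimization problem, Label Noise Detection (**LND**): flip a given number of labels in each class so that a Parzen window classifier agrees with the corrected data as well as possible. The problem is NP-hard. Their main theorem states that a search in the top $r$ eigendirections, of cost $O(n^{r+2})$, finds a solution within
$$n\Lambda_r,\qquad \Lambda_r=\lambda_{r+1}-\lambda_n, \tag{1}$$
of the optimal value $OPT$.

This bound is useful when the spectrum decays quickly, which can fail even on the real line. For $n/2$ widely spaced pairs of coincident points, half of the eigenvalues are close to $2$ and the others vanish. Then (1) is about as large as the trivial bound $n\lambda_1$ on $OPT$ for every $r<n/2$.

We determine how much of the error (1) is unavoidable in polynomial time. For the Gaussian kernel, which is the kernel used in [1], we give a deterministic algorithm with error at most
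$$\epsilon\cdot\min\{\,n\Lambda_r,\ \delta\lambda_{r+1},\ OPT\,\},$$
where $\delta$ is the number of flipped labels (Theorem 1). In dimension $d$ it takes time $f(d,r,\epsilon)\,n^{r+O(1)}$, whatever the bandwidth, diameter or density of the data. Without any restriction on the kernel or the dimension, we obtain expected error $(1-2/\pi+\epsilon)\,n\Lambda_r$, where $1-2/\pi<0.364$ (Theorem 2). Finally, we show that no smaller constant is possible when $d$ is unbounded (Theorem 3).

The main new ingredient is structural. Suppose the feasible solutions have width $w$ in feature space once $r$ directions are projected out. We show that the whole space, apart from a bounded number of unit cells, then contributes only $O(w)$. Each exceptional cell can be described to accuracy $\epsilon w$ by polylogarithmically many directions in $1/\epsilon$, however small $w$ is and however many points the cell contains.

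## 2. Related Work

The algorithm of [1] builds on the Spannogram framework [2, 3]. Exact convex maximization in fixed rank by enumerating projected vertices goes back to work such as [4, 5]. Among recent treatments of approximately low-rank objectives [6, 7], the closest is that of Soltanalian and Mousavi [7]. It covers general feasible sets, and for sign vectors it has truncation error $n\lambda_{r+1}$. Algorithms based on semidefinite hierarchies [8, 9], or on subspace enumeration combined with semidefinite programming [10], also have guarantees that depend on a tail eigenvalue.

The shifting technique is due to Hochbaum and Maass [11]. Jansen et al. [12] gave approximation schemes for a cardinality-constrained problem, Max-Bisection, on planar and geometric graphs. Lemma 6 is in this tradition. Shifting alone gives an error proportional to the total kernel weight, which can exceed both $n\Lambda_r$ and $OPT$ by an arbitrary factor. Polynomial interpolation is a standard source of absolute approximation bounds for the Gaussian kernel [13], and eigenvalue asymptotics in the flat limit are studied in [14]. Lemma 5 differs in giving a relative bound that holds uniformly over point sets.

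The constant $2/\pi$ is Nesterov's ratio for unconstrained positive semi-definite (PSD) maximization [15], which is NP-hard to improve [16, 17]. For Theorem 2 we use the conditioning and threshold rounding of Raghavendra and Tan [18], and the classical device of keeping only the linear part of a rounded Gaussian (see [19]).

**Notation.** Unmarked norms are Euclidean or Hilbert norms, and $P_U$ is the orthogonal projection onto $U$. The kernel $K$ has reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$, so $f(\mathbf x)=\langle f,\phi(\mathbf x)\rangle$. Running times count operations on real numbers. Kernel evaluations, eigendecompositions, polynomial roots, rounding to a grid and Gaussian sampling are treated as exact. Semidefinite programs are solved approximately, at a cost that is also polynomial in their encoding length.

## 3. The Label Noise Detection Problem

Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, be the points whose labels may be wrong. Put $I_y=\{i:y_i=y\}$ and $n_y=|I_y|$. The points labeled by experts contribute a fixed function $f_E\in\mathcal H$, the sum of their signed features. Given integers $0\le\delta_y\le n_y$, with $\delta=\delta_++\delta_-$, define
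$$\mathcal E=\Big\{\eta\in\{\pm1\}^n:\ \sum_{i\in I_y}\eta_i=n_y-2\delta_y\ \text{ for } y=\pm1\Big\},$$
$$A\eta=\sum_i\eta_iy_i\phi(\mathbf x_i),\qquad \Phi(\eta)=f_E+A\eta .$$
The problem of [1] is
$$\textbf{LND}:\qquad OPT=\max_{\eta\in\mathcal E}F(\eta),\qquad F(\eta)=\|\Phi(\eta)\|^2 .$$
We fix an optimal solution $\eta^*$.

Up to an affine function, $F(\eta)$ equals $\langle\eta,Q\eta\rangle$, where $Q_{ij}=y_iy_jK(\mathbf x_i,\mathbf x_j)$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $Q$, which are also those of the kernel matrix, and let $\mathbf v_j$ be orthonormal eigenvectors. Throughout, $0\le r<n$. In [1] the experts are kept as an additional row and column. By interlacing, deleting these can only decrease $\Lambda_r$, so our upper bounds also hold with that convention.

## 4. Algorithms

### 4.1. Linearization and the Spannogram list

For $u\in\mathcal H$ let $\Pi_{\mathcal E}(u)$ maximize $\langle u,\Phi(\eta)\rangle$ over $\mathcal E$. It is found by flipping, in each class, the $\delta_y$ points with the smallest values of $y_iu(\mathbf x_i)$.

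**Lemma 1.** *For all $\eta\in\mathcal E$, $\ F(\Pi_{\mathcal E}(u))\ge F(\eta)-\|\Phi(\eta)-u\|^2$.*

*Proof.* The function $2\langle u,\Phi(\eta)\rangle-\|u\|^2=F(\eta)-\|\Phi(\eta)-u\|^2$ is at most $F(\eta)$ and is maximized at $\Pi_{\mathcal E}(u)$. □

We use the Spannogram to find the approximate position of $\eta^*$.

**Lemma 2.** *Suppose that on $\mathcal E$ we have $F(\eta)=\|V\eta\|^2+\ell(\eta)+R(\eta)$, where $V\in\mathbb R^{r\times n}$, $\ell$ is affine and $0\le R\le w^2$. For fixed $r$, one can compute in time $n^{r+O(1)}$ a list $\mathcal S\subseteq\mathcal E$ containing some $\eta'$ with $\|V(\eta'-\eta^*)\|\le w$. If $w=0$, the list contains an optimal solution.*

*Proof.* Let $W$ be $V$ with the linear part of $\ell$ appended as a row. Each vertex of $\operatorname{conv}(W\mathcal E)$ is the unique maximizer of some linear functional $\mathbf c$. It is therefore the image of every maximizer of $\langle W^T\mathbf c,\eta\rangle$ over $\mathcal E$. For suitable thresholds $t_\pm$, such a maximizer is given by the signs of $(W^T\mathbf c)_i-t_{y_i}$, with zeros filled in any feasible way. Enumerate the faces of this arrangement of $n$ hyperplanes in the variables $(\mathbf c,t_+,t_-)\in\mathbb R^{r+3}$ [20]. This gives a list $\mathcal S$ containing a preimage of every vertex.

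Write $W\eta^*=\sum_j\alpha_jW\eta^j$ as a convex combination with $\eta^j\in\mathcal S$. Then
$$\sum_j\alpha_j\|V(\eta^j-\eta^*)\|^2=\sum_j\alpha_j(F-R)(\eta^j)-(F-R)(\eta^*)\le w^2 .$$
This proves the first claim. If $w=0$, nonnegativity of the left side gives $\sum_j\alpha_jF(\eta^j)\ge OPT$. □

### 4.2. Heavy and light cells

In Sections 4.2–4.5 the kernel is Gaussian. After rescaling the data, $K(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$. The letter $C$ denotes computable constants that depend only on $d$ and $r$ and may change from line to line. We are given a subspace $U\subset\mathcal H$ of dimension at most $r$ and a number $w$ such that
$$\|P_{U^\perp}(\Phi(\eta)-\Phi(\eta'))\|\le w\qquad\text{for all }\eta,\eta'\in\mathcal E. \tag{2}$$
Our goal is error $\epsilon w^2$.

We encode $\eta$ by a set $S$. In class $y$, the set records the flipped points if $\delta_y\le n_y/2$, and the unflipped points otherwise. With $k_y=\min\{\delta_y,n_y-\delta_y\}$, feasibility means $|S\cap I_y|=k_y$, and
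$$\Phi(\eta)=f_0+v(S),\qquad v(S)=\sum_{i\in S}s_i\phi(\mathbf x_i).$$
Here $f_0$ is fixed and $s_i\in\{\pm2\}$ is constant on each class. Call $S$ *admissible* if $|S\cap I_y|\le k_y$ for both classes. Define
$$N(f)=\max_{S\text{ admissible}}\sum_{i\in S}|f(\mathbf x_i)|,\qquad 
\mathcal H_0=\Big\{f\perp U:\ \sum_{i\in I_y}f(\mathbf x_i)=0\text{ for }y=\pm1\Big\}.$$
The subspace $\mathcal H_0$ has codimension at most $r+2$.

**Lemma 3.** *For all $f\in\mathcal H_0$, $\ N(f)\le4w\|f\|$.*

*Proof.* Let $\|f\|=1$ and write $f(S)=\sum_{i\in S}f(\mathbf x_i)$. Consider a class with $k_y>0$. For $k_y$-subsets $S,S'$ of $I_y$, (2) gives $|f(S)-f(S')|\le w/2$. Averaging over $S'$ gives $|f(S)|\le w/2$.

Now let $S_0\subseteq I_y$ have size $t\le k_y$, and extend it uniformly at random to a $k_y$-subset $S$. Then $\mathbb Ef(S)=\frac{n_y-k_y}{n_y-t}f(S_0)$. The factor is at least $1/2$, so $|f(S_0)|\le w$. To finish, split an admissible set into four parts according to the class and the sign of $f$. □

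A *cell* is a cube $z+[-\frac12,\frac12)^d$ with $z\in\mathbb Z^d$. Let $\nu_z(S)$ be the number of points of $S$ in cell $z$. Let $\kappa(z-z')$ be the supremum of $(1+\|\mathbf x-\mathbf x'\|^2)K(\mathbf x,\mathbf x')$ over $\mathbf x$ in cell $z$ and $\mathbf x'$ in cell $z'$. Then $\sum_u(1+\|u\|_1)\kappa(u)\le C$, and hence
$$\|v(S)\|^2\le4\sum_{z,z'}\kappa(z-z')\nu_z(S)\nu_{z'}(S)\le C\|\nu(S)\|^2. \tag{3}$$

Put $m=r+3$, $b=e^{-d/8}$ and $B=16\sqrt m/b$. Choose an integer $q$ with
$$\sum_{u\in q\mathbb Z^d\setminus\{0\}}\kappa(u)\le \frac b{2\sqrt m}. \tag{4}$$
A cell is *heavy* if it contains an admissible set of more than $Bw$ points, and *light* otherwise. This can be tested by counting.

**Lemma 4.** *There are at most $mq^d$ heavy cells. Every admissible set $S$ contained in the light cells satisfies $\|\nu(S)\|\le Cw$ and $\|v(S)\|\le Cw$.*

*Proof.* Color the cells by their residue modulo $q$. We claim that there are no $m$ admissible sets $S_1,\dots,S_m$ that occupy pairwise disjoint families of cells of one color and all satisfy $\|\nu(S_a)\|>Bw$.

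Suppose such sets exist. For $t\in\mathbb R^m$ put
$$\xi=\sum_at_a\frac{\nu(S_a)}{\|\nu(S_a)\|},\qquad f=\sum_z\xi_z\phi(z).$$
Since $m>r+2$, some unit vector $t$ gives $f\in\mathcal H_0$. Then $\|\xi\|=1$, and $\|f\|\le2$ by (4). Pick $a$ with $|t_a|\ge m^{-1/2}$. On cell $z$ we have $K(\mathbf x,z)\ge b$. Using (4) and Young's convolution inequality,
$$N(f)\ge\sum_z\nu_z(S_a)\Big(b|\xi_z|-\sum_{z'\ne z}\kappa(z-z')|\xi_{z'}|\Big)\ge\|\nu(S_a)\|\Big(b|t_a|-\frac b{2\sqrt m}\Big)>8w .$$
This contradicts Lemma 3 and proves the claim.

In particular, each color has fewer than $m$ heavy cells. Now let $S$ be admissible and contained in the light cells. Scan the cells of one color, and close a group whenever its sum of $\nu_z(S)^2$ exceeds $B^2w^2$. Every group has sum at most $2B^2w^2$, and by the claim fewer than $m$ groups are closed. Thus $\|\nu(S)\|^2\le2mq^dB^2w^2$. The bound on $v(S)$ follows from (3). □

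### 4.3. Compressing a single cell

Heavy cells may contain arbitrarily many points, so an absolute approximation bound for the kernel does not suffice for them. The next lemma gives a bound relative to $w$. A seminorm on $\mathbb R^n$ is *monotone* if it is nondecreasing in the absolute values of the entries. We apply it to a function through the values at the data points, and write $1_z$ for the indicator of cell $z$.

**Lemma 5.** *Let $N'$ be a monotone seminorm with $N'(f)\le w'\|f\|$ on a closed subspace $\mathcal H'\subseteq\mathcal H$ of codimension at most $r+2$. For every cell $z$ and every $\tau\in(0,1)$, one can construct from $\mathcal H'$ a subspace $G_z$ of dimension at most $C\log^d(2/\tau)$ such that*
$$N'(1_zf)\le\tau w'\|f\|\qquad\text{for all }f\perp G_z .$$

*Proof.* By translation assume $z=0$, and put $J=[-\frac12,\frac12]$. The functions $e^{-\|\mathbf t\|^2/2}\mathbf t^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ [21]. By Cauchy–Schwarz, every $f\in\mathcal H$ extends to an entire function bounded by $C\|f\|$ on the polydisc $\{|\zeta_j|\le2\text{ for all }j\}$.

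*Choice of nodes.* For each coordinate $j$, counting dimensions gives a unit vector $f_j(\mathbf t)=e^{-\|\mathbf t\|^2/2}p_j(t_j)$ in $\mathcal H'$, where $p_j$ is a polynomial of degree at most $r+2$. Factor $p_j(t)=\alpha\prod_s(t-\zeta_s)$. The quantity $|\alpha|\prod_s(1+|\zeta_s|)$ is at least the sum of the absolute values of the coefficients. Since $\|f_j\|=1$, this sum is at least $1/\sqrt{(r+2)!}$.

Let $a_s$ be the point of $J$ nearest to $\zeta_s$. For $t\in J$,
$$|t-\zeta_s|\ge\tfrac13(1+|\zeta_s|)\,|t-a_s| .$$
For $|\zeta_s|\le2$ this holds because projection onto $J$ is a contraction. For $|\zeta_s|>2$ it follows from $|t-\zeta_s|\ge|\zeta_s|-\frac12$ and $|t-a_s|\le1$. With $R_j(t)=\prod_s(t-a_s)$ we conclude that
$$|R_j(t_j)|\le C|f_j(\mathbf t)|\qquad\text{on }J^d. \tag{5}$$

*Interpolation.* Let $k\ge1$ and $D_j(t)=t^kR_j(t)$. Let $\mathcal I_j$ be Hermite interpolation in the $j$-th variable at the roots of $D_j$. For an entire function $g$ of one variable and $t\in J$, Hermite's remainder formula reads
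$$(g-\mathcal I_jg)(t)=\frac1{2\pi i}\oint_{|\zeta|=2}\frac{D_j(t)\,g(\zeta)}{D_j(\zeta)(\zeta-t)}\,d\zeta .$$
On the contour $|D_j|\ge2^k$, and on $J$ we have $|R_j|\le1$. Therefore
$$|(g-\mathcal I_jg)(t)|\le\tfrac43\,4^{-k}|R_j(t)|\max_{|\zeta|\le2}|g(\zeta)|,\qquad |\mathcal I_jg(t)|\le2\max_{|\zeta|\le2}|g(\zeta)|. \tag{6}$$

Let $G_z$ be spanned by the derivatives $\partial^\beta\phi(\mathbf a)$ for which each coordinate $a_j$ is a root of $D_j$ of multiplicity greater than $\beta_j$. Its dimension is at most $(k+r+2)^d$. If $f\perp G_z$, then $\mathcal I_1\cdots\mathcal I_df=0$, so
$$f=\sum_{j=1}^d(\mathrm{Id}-\mathcal I_j)\,\mathcal I_1\cdots\mathcal I_{j-1}f .$$
Apply (6) one variable at a time, and then (5). This gives $|f|\le C4^{-k}\|f\|\sum_j|f_j|$ on $J^d$. By monotonicity,
$$N'(1_zf)\le C4^{-k}\|f\|\sum_jN'(f_j)\le C4^{-k}w'\|f\| .$$
Take the least $k\ge1$ with $C4^{-k}\le\tau$. □

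Inner products of the spanning vectors of $G_z$ with each other and with the data features are derivatives of $K$. Thus all computations involving $G_z$ are finite-dimensional.

### 4.4. Optimizing over the light cells

Let $L\ge2$ be an integer and $\tau=1/L$.

**Lemma 6.** *Let $g\in\mathcal H$ and $a_y\le k_y$. Among the sets $S$ in the light cells with $|S\cap I_y|=a_y$, if any exist, one can maximize $\|g+v(S)\|^2$ up to an error of $C\tau w^2$ in time $\exp(CL^{2d+1})\,n^{O(1)}$.*

*Proof.* Let $S^\circ$ be a maximizer. By Lemma 4, $\|\nu(S^\circ)\|\le Cw$.

*Separating blocks.* Group the cells into cubical blocks of side $L$, and try all $L$ diagonal shifts of this grid. Put $\omega_z=4\sum_{z'}\kappa(z-z')$, summed over the cells $z'$ outside the block of $z$. For a set $S$ inside one block, define
$$\Psi(S)=2\langle g,v(S)\rangle+\|v(S)\|^2-\sum_z\omega_z\nu_z(S)^2 .$$
For an arbitrary $S$, the terms of $\|v(S)\|^2$ that join different blocks have total absolute value at most $\sum_z\omega_z\nu_z(S)^2$. Hence
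$$0\le\|g+v(S)\|^2-\|g\|^2-\sum_{\text{blocks }X}\Psi(S\cap X)\le2\sum_z\omega_z\nu_z(S)^2. \tag{7}$$
Cells $z$ and $z'$ are separated in at most $\|z-z'\|_1$ shifts, so the average of $\omega_z$ over the shifts is at most $C\tau$. For some shift, the right side of (7) at $S^\circ$ is therefore at most $C\tau w^2$.

*Solving one block.* Divide every cell into subcubes of side $\tau$. The *type* of a point consists of its subcube and its class, so a block has $M=2L^{2d}$ types. Fix class sizes for the block, with total $a$, and put $D=\max\{1,\lfloor a/(ML^{d+1})\rfloor\}$.

For each type, guess which of the intervals $[0,D),[D,2D),\dots$ contains the number of selected points. There are at most $(2ML^{d+1}+1)^M$ guesses. For each consistent guess, maximize the linear function $\langle g,v(S)\rangle$ subject to the intervals and the class sizes. This is done greedily: take the required minimum of best points of each type, then fill each class with its best remaining points subject to the upper limits. Keep the resulting set with the largest value of $\Psi$.

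Consider the correct class sizes and the correct guess for $S_X^\circ=S^\circ\cap X$. Let $S$ be the set found, and put $\rho=\|\nu(S_X^\circ)\|\ge a/L^d$. The linear term of $S$ is at least that of $S^\circ_X$. Their type counts differ in total by at most $M(D-1)\le\tau\rho$.

Let $\hat v$ be defined like $v$, with each point $\mathbf x$ moved to the center $\hat{\mathbf x}$ of its subcube. Then
$$\|\hat v(S)-\hat v(S_X^\circ)\|\le2\tau\rho,\qquad \|\nu(S)-\nu(S_X^\circ)\|\le\tau\rho .$$
The matrix $\nabla_{\mathbf x}\nabla_{\mathbf x'}K$ has norm at most $(1+\|\mathbf x-\mathbf x'\|^2)K$. For points in cells $z$ and $z'$, integration along the two segments gives
$$|\langle\phi(\mathbf x)-\phi(\hat{\mathbf x}),\phi(\mathbf x')-\phi(\hat{\mathbf x}')\rangle|\le d\tau^2\kappa(z-z').$$
As in (3), it follows that $\|v(S')-\hat v(S')\|\le C\tau\|\nu(S')\|$ for every set $S'$. Thus $\|v(S)-v(S_X^\circ)\|\le C\tau\rho$. Together with (3) and $\omega_z\le C$, this yields
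$$\Psi(S)\ge\Psi(S_X^\circ)-C\tau\rho^2 .$$

*Combining blocks.* Use dynamic programming over the at most $n$ nonempty blocks, with the two running class sizes as the state. It selects one stored set per block so that the total sizes are $(a_+,a_-)$ and the sum of $\Psi$ is largest. The block errors add up to at most $C\tau\|\nu(S^\circ)\|^2\le C\tau w^2$. By (7), the best result over all shifts has the required value. □

### 4.5. The algorithm for the Gaussian kernel

Fix any $\bar\eta\in\mathcal E$. Up to an affine function,
$$F(\eta)=\|P_UA\eta\|^2+\|P_{U^\perp}A(\eta-\bar\eta)\|^2 .$$
By (2), Lemma 2 applies with $V=P_UA$. We write $S_h$ and $S_l$ for the parts of a set $S$ in the heavy and the light cells. Let $C_0=2+2C_1$, where $C_1w$ is the bound on $\|v(S)\|$ in Lemma 4.

> **Algorithm 1.** Input: $U$, $w$, $\tau=1/L$.
>
> 1. Compute the list $\mathcal S$ of Lemma 2. If $w=0$, return its best element.
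> 2. Find the heavy cells. If there are more than $mq^d$, return $\bar\eta$. (This happens only if (2) fails.)
> 3. Apply Lemma 5 with $(N,\mathcal H_0,4w)$ to each heavy cell, and put $G=\sum_zG_z$. Build a $\tau w$-net $\mathcal N$ of the ball of radius $C_0w$ in $G$.
> 4. For each element of $\mathcal S$, encoded by a set $S'$, each $e\in\mathcal N$ and each pair $(a_+,a_-)$ with $a_y\le k_y$: put $g=f_0+v(S'_h)+e$, compute $S$ by Lemma 6 if it exists, and record $\Pi_{\mathcal E}(g+v(S))$.
> 5. Return the best recorded vector.

**Lemma 7.** *Algorithm 1 returns a feasible vector in time $\exp(CL^{2d+1})\,n^{r+O(1)}$. If (2) holds, its value is at least $OPT-C\tau w^2$.*

*Proof.* Since $\dim G\le C\log^d(2L)$, a grid gives a net of size $\exp(C\log^{d+1}(2L))$. The running time follows from Lemmas 2 and 6.

Assume (2) and $w>0$. Let $S^*$ encode $\eta^*$, and let $S'$ encode the vector $\eta'$ of Lemma 2. Then $\|v(S^*)-v(S')\|\le2w$, so Lemma 4 gives $\|v(S_h^*)-v(S'_h)\|\le C_0w$.

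For an admissible set $S$ in a heavy cell $z$, Lemma 5 gives
$$\operatorname{dist}(v(S),G_z)=\sup_{f\perp G_z,\ \|f\|=1}\langle f,v(S)\rangle\le\sup_{f\perp G_z,\ \|f\|=1}2N(1_zf)\le8\tau w .$$
So $v(S_h^*)-v(S_h')$ lies within $C\tau w$ of $G$. Hence in some iteration the vector $\Delta=f_0+v(S_h^*)-g$ has norm at most $C\tau w$, and $(a_+,a_-)$ are the class sizes of $S_l^*$.

For any light set $S$ with these sizes, $S_h^*\cup S$ is feasible and has value
$$\|g+v(S)\|^2+2\langle\Delta,v(S)\rangle+2\langle\Delta,g\rangle+\|\Delta\|^2 .$$
The second term is at most $C\tau w^2$ in absolute value by Lemma 4. The last two terms do not depend on $S$. For the set $S$ found by Lemma 6, comparison with $S_l^*$ therefore shows that $S_h^*\cup S$ has value at least $OPT-C\tau w^2$. Its feature vector differs from $g+v(S)$ by $\Delta$. By Lemma 1, the recorded vector loses at most a further $\|\Delta\|^2$. □

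### 4.6. Rounding for arbitrary kernels

**Lemma 8.** *Let $0\preceq T\preceq I$, $\mathbf b\in\mathbb R^n$ and $\Psi(\eta)=\langle\eta,T\eta\rangle+\langle\mathbf b,\eta\rangle$. In time $n^{O(\epsilon^{-8})}$ one can find a random $\eta\in\mathcal E$ with*
$$\mathbb E\Psi(\eta)\ge\max_{\mathcal E}\Psi-(1-2/\pi+\epsilon)n .$$

*Proof.* Let $t=\lceil c\,\epsilon^{-8}\rceil$ for a large absolute constant $c$. If $n<t$, use exhaustive search. Otherwise let $\eta^0$ maximize $\langle\mathbf b,\eta\rangle$ over $\mathcal E$. Subtracting a constant from $\mathbf b$ on each class changes $\Psi$ only by a constant on $\mathcal E$. So we may assume $b_i\eta_i^0\ge0$ for all $i$.

*Relaxation.* Put $e_y(\eta)=\sum_{i\in I_y}\eta_i-(n_y-2\delta_y)$. Maximize $\tilde{\mathbb E}\Psi$ over level $t+2$ of the Lasserre hierarchy on $\{\pm1\}^n$, subject to $\tilde{\mathbb E}e_y^2\le1$ for both classes. Mixing a feasible point with weight $1/(8n^2)$ of the uniform distribution gives a strictly feasible solution. Thus a feasible solution within $1$ of the optimum can be computed.

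Choose $t'$ uniformly from $\{0,\dots,t-1\}$, and condition on sampled values of $t'$ random coordinates. Let $\mu$ and $\Sigma\succeq0$ be the resulting mean and covariance. Conditioning preserves first and second moments in expectation. By the entropy argument of [18, Fact 4.3 and the proof of Lemma 4.5],
$$\mathbb E\sum_{i,j}|\Sigma_{ij}|=O(n^2/\sqrt t). \tag{8}$$

*Rounding.* Put $\sigma_i=\sqrt{1-\mu_i^2}$. Draw jointly Gaussian standard variables $g_i$ with $\sigma_i\sigma_j\mathbb Eg_ig_j=\Sigma_{ij}$. Set $\hat\eta_i=\operatorname{sign}(g_i+u_i)$, where $u_i\in[-\infty,\infty]$ is chosen so that $\mathbb E\hat\eta_i=\mu_i$. With $\theta=\sqrt{2/\pi}$, we have $a_i:=\mathbb E\hat\eta_ig_i=\theta e^{-u_i^2/2}$. We claim that
$$0\le\sigma_i-\theta a_i\le1-\theta^2. \tag{9}$$

The first inequality holds because $a_i\le\sigma_i$ by Cauchy–Schwarz. For the second, by symmetry we regard $\mu,\sigma,a$ as functions of $u\ge0$. Equality holds at $u=0$. The number $\mu^2$ is the Gaussian measure of $[-u,u]^2$, which contains a disc of radius $u$. Hence $\sigma^3\le\sigma^2\le e^{-u^2/2}$. Since $\mu'=a$, we get $(\mu/\sigma)'=a/\sigma^3\ge\theta$, and so $\mu/\sigma\ge\theta u$. Therefore $(\sigma-\theta a)'=a(\theta u-\mu/\sigma)\le0$, which proves (9).

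Write $\|p\|_T^2=\langle p,Tp\rangle$. For any vectors $p,p'$, the triangle and Cauchy–Schwarz inequalities give
$$\|p\|_T^2\le\big(\theta\|p'\|_T+\|p-\theta p'\|\big)^2\le\|p'\|_T^2+\frac{\|p-\theta p'\|^2}{1-\theta^2}.$$
Apply this with $p_i=\sigma_ig_i$ and $p_i'=a_ig_i$. Each variable $\hat\eta_i-\mu_i-a_ig_i$ is uncorrelated with every $g_j$, so $\operatorname{Cov}(\hat\eta)\succeq\operatorname{Cov}(p')$. With (9) we obtain
$$\operatorname{tr}(T\Sigma)\le\operatorname{tr}(T\operatorname{Cov}(\hat\eta))+(1-\theta^2)n .$$
The rounding preserves the mean, so $\mathbb E\Psi(\hat\eta)\ge\max_{\mathcal E}\Psi-1-(1-2/\pi)n$.

*Restoring feasibility.* The Hermite expansion gives $|\operatorname{Cov}(\hat\eta_i,\hat\eta_j)|\le|\mathbb Eg_ig_j|\,\sigma_i\sigma_j=|\Sigma_{ij}|$. By (8), $\mathbb Ee_y(\hat\eta)^2\le1+O(n^2/\sqrt t)$. Thus $D=\frac12\sum_y|e_y(\hat\eta)|$ has expectation $O(nt^{-1/4})$.

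Since $\eta^0$ is feasible, we can make $\hat\eta$ feasible by resetting $D$ coordinates to their values in $\eta^0$. This does not decrease the linear term, and it changes the quadratic term by at most $4\sqrt{nD}$. The expected additional loss is $O(nt^{-1/8})$. For large $c$, this loss and the additive $1$ together are at most $\epsilon n$. □

## 5. Approximation Guarantees

**Theorem 1.** *For every $d$ and $r$ there is a constant $C$ with the following property. Given $\epsilon\in(0,1)$ and an instance of **LND** in $\mathbb R^d$ with a Gaussian kernel of any bandwidth, a deterministic algorithm finds $\eta\in\mathcal E$ with*
$$OPT-F(\eta)\le\epsilon\cdot\min\{\,n(\lambda_{r+1}-\lambda_n),\ \delta\lambda_{r+1},\ OPT\,\}$$
*in time $\exp(C\epsilon^{-2d-1})\,n^{r+O(1)}$. The constant in $O(1)$ is absolute.*

*Proof.* Take $L=\lceil C/\epsilon\rceil$ with $C$ large. We obtain each of the three bounds separately and return the best solution.

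*The bound $\epsilon\,OPT$.* Let $U=\{0\}$. Then (2) holds whenever $w$ is at least the diameter $w^*$ of $\Phi(\mathcal E)$, and $w^*\le2\sqrt{OPT}$. Let $w_0$ be the largest change in $\Phi$ caused by swapping a flipped and an unflipped point of one class in $\bar\eta$, with $w_0=0$ if no swap is possible. Every feasible vector differs from $\bar\eta$ by at most $n/2$ disjoint swaps, so $w_0\le w^*\le nw_0$.

Run Algorithm 1 with $w=2^jw_0$ for $0\le j\le\lceil\log_2n\rceil$. One run has $w^*\le w\le2w^*$. By Lemma 7, its error is at most $C\tau\,OPT$.

*The bound $\epsilon\delta\lambda_{r+1}$.* Let $U=\operatorname{span}(A\mathbf v_1,\dots,A\mathbf v_r)$. Since $A^*A=Q$, we have $\|P_{U^\perp}A\|^2=\lambda_{r+1}$. Two feasible vectors have squared distance at most $8\delta$. So (2) holds with $w^2=8\delta\lambda_{r+1}$, and Lemma 7 applies.

*The bound $\epsilon n\Lambda_r$.* If $\lambda_n\le\lambda_{r+1}/2$, then $\delta\lambda_{r+1}\le2n\Lambda_r$ and the previous case suffices. Suppose therefore that $\lambda_n>\lambda_{r+1}/2$.

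With $U$ as in the previous case, $\sum_if(\mathbf x_i)^2=\|A^*f\|^2\le\lambda_{r+1}\|f\|^2$ for all $f\perp U$. Apply Lemma 5 to the Euclidean norm with accuracy $1/2$. It shows that the kernel matrix of the points in one cell has at most $C$ eigenvalues above $\lambda_{r+1}/4$. By interlacing, all its eigenvalues are at least $\lambda_n$. Hence every cell contains at most $C$ points.

We may assume that $n$ exceeds a large constant, since otherwise exhaustive search is available. Let $s_0$ be the least distance between two data points. Put $\beta=e^{-s_0^2/2}$ and $s=\max\{1,s_0\}$. Every cube of side $s$ contains at most $C$ points, by the cell bound if $s=1$ and by packing otherwise. Moreover, for $i\ne j$,
$$K(\mathbf x_i,\mathbf x_j)\le\beta\,e^{(1-t_{ij}^2)/2},\qquad t_{ij}=\|\mathbf x_i-\mathbf x_j\|/s. \tag{10}$$

We can thus greedily choose $r+1$ points with pairwise kernel values at most $\beta/(2r+2)$. Gershgorin's theorem and interlacing give $\lambda_{r+1}\ge1-\beta/2$. The closest pair gives $\lambda_n\le1-\beta$. Consequently $\beta\le2\Lambda_r$.

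Partition space into cubes of side $Ls$, with $L$ diagonal shifts by multiples of $s$. A pair $i,j$ is separated in at most $C(1+t_{ij})$ shifts. By (10) and the density bound, for some shift the separated pairs have total kernel weight at most $Cn\beta/L$. Deleting the corresponding entries of $Q$ changes $F$ by at most $Cn\Lambda_r/L$ at every feasible point.

The modified objective is a sum over cubes, each containing at most $CL^d$ points. Enumeration in each cube and dynamic programming over the class sizes maximize it exactly, in time $2^{CL^d}n^{O(1)}$. □

With $r=0$, Theorem 1 is an efficient polynomial-time approximation scheme in every fixed dimension. For fixed $d$ and $r$ the time stays polynomial when $\epsilon=(\log n)^{-1/(2d+1)}$. So the error can be made a vanishing fraction of (1).

**Theorem 2.** *Fix $r$ and $\epsilon>0$. For every PSD kernel, a randomized algorithm finds $\eta\in\mathcal E$ in time $n^{r+O(\epsilon^{-8})}$ with*
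$$OPT-\mathbb EF(\eta)\le\Big(1-\frac2\pi+\epsilon\Big)\,n(\lambda_{r+1}-\lambda_n).$$

*Proof.* Let $V$ have rows $\sqrt{\lambda_j-\lambda_n}\,\mathbf v_j^T$ for $j\le r$. Then $Q=\lambda_nI+V^TV+\Lambda_rT$ with $0\preceq T\preceq I$. On $\mathcal E$ we therefore have
$$F(\eta)=\|V\eta\|^2+\ell(\eta)+\Lambda_r\langle\eta,T\eta\rangle$$
with $\ell$ affine. Apply Lemma 2 with $w^2=n\Lambda_r$. This settles the case $\Lambda_r=0$.

Otherwise, for each $\eta'\in\mathcal S$ take a $\sqrt\epsilon\,w$-net of the ball of radius $w$ around $V\eta'$. For each net point $\mathbf c$, the function
$$F_{\mathbf c}(\eta)=F(\eta)-\|V\eta-\mathbf c\|^2$$
equals $\Lambda_r\langle\eta,T\eta\rangle$ plus an affine function. Apply Lemma 8 to each $F_{\mathbf c}/\Lambda_r$, and return the result with the largest value of $F$.

We always have $F_{\mathbf c}\le F$, and some $\mathbf c$ satisfies $F_{\mathbf c}(\eta^*)\ge OPT-\epsilon n\Lambda_r$. The expected error is thus at most $(1-2/\pi+2\epsilon)n\Lambda_r$. Replace $\epsilon$ by $\epsilon/2$. □

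## 6. Lower Bounds

We use the following result of Bhattiprolu et al. [17, Theorem 3.1 and the construction in Section 3.1], which builds on [16].

*For every $\xi>0$, a polynomial-time reduction maps a 3-CNF formula to a rational orthogonal projection $P\in\mathbb R^{k\times k}$. If the formula is satisfiable, then $Pz=z$ for some $z\in\{\pm1\}^k$. Otherwise $\|P\|_{L_2\to L_1}\le\sqrt{2/\pi}+\xi$, where the norms refer to the uniform probability measure.*

In the second case, duality gives $\langle z,Pz\rangle\le(\sqrt{2/\pi}+\xi)^2k$ for all $z\in[-1,1]^k$.

**Theorem 3.** *Let $\gamma<1-2/\pi$ and $r\ge1$. Consider **LND** with the Gaussian kernel on rational data, with the dimension part of the input. Unless NP = RP, no randomized polynomial-time algorithm has expected error at most $\gamma\,n\Lambda_r$ on all instances. The same holds for expected error $\gamma\,OPT$.*

*Proof.* Choose $\xi$ so that $\gamma':=(\sqrt{2/\pi}+\xi)^2<1-\gamma$, and assume that $k$ is large. Let $u\in\{\pm1\}^{4k}$ sum to zero on each half of its coordinates. Put $n=4k^2$ and
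$$M=P\otimes\frac{uu^T}{4k}.$$
This is an orthogonal projection with diagonal entries at most $1/(4k)$. Label an index $+1$ or $-1$ according to the half containing its second component. Use no experts, and set $\delta_\pm=n/4$. Then $\langle y,\eta\rangle=0$ on $\mathcal E$.

In the satisfiable case, $\eta=z\otimes u$ is feasible and $\langle\eta,M\eta\rangle=n$. In the other case, split any $\eta$ into $k$ blocks $\eta^{(i)}$ and put $z_i=\langle\eta^{(i)},u\rangle/(4k)\in[-1,1]$. Then $\langle\eta,M\eta\rangle=4k\langle z,Pz\rangle\le\gamma'n$. It remains to realize this objective with a Gaussian kernel. Let $\tau=n^{-2}$ and $Y=\operatorname{diag}(y)$, and let $e_i$ be the standard basis vectors.

For the first claim, put $Z=YMY-\operatorname{diag}(M)$, so that $\|Z\|\le1$, and take $\mathbf x_i=e_i+\frac\tau2Ze_i$. For $i\ne j$,
$$\|\mathbf x_i-\mathbf x_j\|^2=2-2\tau Z_{ij}+O(\tau^2),\qquad K(\mathbf x_i,\mathbf x_j)=e^{-1}\big(1+\tau Z_{ij}+O(\tau^2)\big).$$
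Hence
$$Q=(1-e^{-1})I+e^{-1}yy^T+e^{-1}\tau(M+E),\qquad\|E\|\le\tfrac1{4k}+O(n\tau)=o(1).$$
Weyl's inequalities give $\Lambda_r\le\Lambda_1\le e^{-1}\tau(1+o(1))$. The first two terms of $Q$ contribute a constant to $F$ on $\mathcal E$.

For the second claim, take $\mathbf x_i=\tau y_iMe_i$. Expanding the kernel and using $\langle y,\eta\rangle=0$, we find on $\mathcal E$ that
$$F(\eta)=\Big\|\sum_i\eta_iy_i\mathbf x_i\Big\|^2+O(n^2\tau^4)=\tau^2\big(\langle\eta,M\eta\rangle+o(1)\big).$$

In either construction, on a satisfiable formula the assumed algorithm achieves $\mathbb E\langle\eta,M\eta\rangle\ge(1-\gamma-o(1))n$. Since $\langle\eta,M\eta\rangle\le n$, it returns a vector with $\langle\eta,M\eta\rangle>\gamma'n$ with probability bounded away from zero. No such vector exists for an unsatisfiable formula. This places 3-SAT in RP. □

## 7. Conclusion

The truncation error $n(\lambda_{r+1}-\lambda_n)$ of [1] can be reduced in polynomial time for every PSD kernel, and the threshold for the worst-case factor is $1-2/\pi$. For the Gaussian kernel in fixed dimension the factor can be made arbitrarily small, and **LND** has an approximation scheme for all bandwidths and noise rates.

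These are complexity results, and we make no claim of practical speed. In particular, the running time in Theorem 1 grows at least doubly exponentially with $d$. Theorem 3 rules out polynomial dependence on $d$. The optimal dependence remains open, as does an analogue of Theorem 1 for kernels of finite smoothness.

## References

[1] S. Bhadra, M. Hein, Correction of noisy labels via mutual consistency check, Neurocomputing 160 (2015).

[2] D. Papailiopoulos, A. Dimakis, S. Korokythakis, Sparse PCA through low-rank approximations, in: ICML, 2013.

[3] D. Papailiopoulos, I. Mitliagkas, A. Dimakis, C. Caramanis, Finding dense subgraphs via low-rank bilinear optimization, in: ICML, 2014.

[4] J.-A. Ferrez, K. Fukuda, T. Liebling, Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm, European Journal of Operational Research 166 (2005).

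[5] S. Onn, U. Rothblum, Convex combinatorial optimization, Discrete & Computational Geometry 32 (2004).

[6] R. Stevens, F. Liao, B. Su, T. Hadjidimoulas, J. Li, A. Kyrillidis, Exploiting low-rank objective structure in discrete quadratic optimization, arXiv:2602.20376.

[7] M. Soltanalian, A. Mousavi, The rank-collapse principle for quadratic optimization, arXiv:2608.07828.

[8] B. Barak, P. Raghavendra, D. Steurer, Rounding semidefinite programming hierarchies via global correlation, arXiv:1104.4680.

[9] V. Guruswami, A. K. Sinop, Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives, arXiv:1104.4746.

[10] P. Anderson, S. B. Hopkins, A. Rajaraman, D. Steurer, Faster MAX-CUT on bounded threshold rank graphs, arXiv:2511.11499.

[11] D. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, Journal of the ACM 32 (1985).

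[12] K. Jansen, M. Karpinski, A. Lingas, E. Seidel, Polynomial time approximation schemes for MAX-BISECTION on planar and geometric graphs, SIAM Journal on Computing 35 (2005).

[13] T. Karvonen, Y. Suzuki, Approximation in Hilbert spaces of the Gaussian and related analytic kernels, arXiv:2209.12473.

[14] S. Barthelmé, K. Usevich, Spectral properties of kernel matrices in the flat limit, arXiv:1910.14067.

[15] Y. Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optimization Methods and Software 9 (1998).

[16] J. Briët, O. Regev, R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413.

[17] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, M. Tulsiani, Inapproximability of matrix $p\to q$ norms, arXiv:1802.07425.

[18] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, arXiv:1110.1064.

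[19] N. Alon, A. Naor, Approximating the cut-norm via Grothendieck's inequality, SIAM Journal on Computing 35 (2006).

[20] H. Edelsbrunner, J. O'Rourke, R. Seidel, Constructing arrangements of lines and hyperplanes with applications, SIAM Journal on Computing 15 (1986).

[21] I. Steinwart, D. Hush, C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Transactions on Information Theory 52 (2006).
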